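# Deterministic Backward Stable Triangular Inversion with Logarithmically Many Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangular inversion is a basic subroutine of numerical linear algebra and a bottleneck of Delta-Rule linear attention. Substitution has a small componentwise backward error on every input, but it needs a linear number of sequential steps. The classical methods of polylogarithmic depth come only with guarantees that depend on conditioning. This work removes that trade-off. We give a deterministic algorithm that inverts every $n\times n$ unit triangular matrix with componentwise backward error $\epsilon$, using $\log(1/\epsilon)+O(\log n)$ bits of precision. It performs $O(\log(n/\epsilon))$ matrix products and a selection step of depth $O(\log^2 n)$. No condition number appears in the hypotheses, the error, or the cost. The algorithm uses absolute values and comparisons, and we prove that some operation of this kind is necessary. In the standard rounding model, any fixed sequence of matrix products, sums and masks with componentwise backward error below $1$ needs $n-2$ rounds, exactly as many as substitution. This holds in any finite precision, even for DeltaNet matrices arbitrarily close to the identity.

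## 1 Introduction

Delta-Rule linear transformers [2, 3] process a sequence in chunks. For a chunk of length $n$ they must compute
$$X=A^{-1},\qquad A=I+L,\qquad L\text{ strictly lower triangular}.\tag{1}$$
In DeltaNet, $L$ is the strictly lower part of $\mathrm{diag}(\beta)KK^\top$, where the rows of $K$ are the keys. Accelerators favor algorithms that evaluate (1) with a few rounds of matrix products.

Sobczyk et al. [1] compare several such algorithms: the Bunch–Hopcroft recursion (MBH) [12], repeated squaring (MCH), a mixture of the two (MXR), and Newton–Schulz (NS). Their precision guarantees rest on the bound $\kappa_2(A)\le n^2$, which they prove for DeltaNet and its gated variants with normalized keys and step sizes in $(0,1]$. Other triangular matrices can be exponentially ill-conditioned [21]. Substitution (column sweep) needs no such assumption: every column it returns is exact for a matrix that is entrywise close to $A$.

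**Table 1.** Triangular inversion methods. The machine precision is $u=2^{-t}$.

| Method | Rounds of products | Guarantee | Refs. |
|---|---|---|---|
| Substitution | $n-2$ | componentwise backward error $O(nu)$ | [9] |
| Fan-in | $O(\log n)$ | normwise backward error $n^{O(1)}\kappa^2u$ | [4, 5] |
| MBH, MXR | $\approx2\log n$ | log-stable forward error | [8, 1] |
| NS | $O(\log n)$ | small forward error if $\kappa=n^{O(1)}$ | [1] |
| Any oblivious method | $<n-2$ | no componentwise backward error bound below $1$ | Thm. 4.1 |
| **BSI** | $<t+4\log n$, plus selection | **componentwise backward error $n^{O(1)}u$** | Thm. 3.1 |

### 1.1 Motivation and Contributions

The gap between the first row of Table 1 and the next three is old. Sameh and Brent [4] solved triangular systems in depth $O(\log^2n)$, with a backward error proportional to $\kappa^2$. Higham [5] analyzed four parallel solvers, none of which matches the unconditional guarantee of substitution. Demmel [6] described a general tension between parallelism and stability, and Mathias [7] showed that parallel prefix matrix multiplication is unstable. Demmel, Dumitriu and Holtz [8] proved a forward error bound with a factor $\kappa^{\mathrm{polylog}(n)}$ for recursive inversion. Exact arithmetic avoids the issue, but with numbers at least $n$ times longer.

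We ask whether a fast method can have the guarantee of substitution in working precision. The answer depends on the operations allowed.

**Stability on every input.** The deterministic algorithm BSI has polylogarithmic depth and componentwise backward error $n^{O(1)}u$ (Theorem 3.1 and Corollary 3.1). The result extends to arbitrary triangular systems and linear recurrences (Corollary 3.2). We know of no earlier deterministic method with these properties.

**An exact lower bound.** With products, sums and masks alone, $n-2$ rounds are necessary (Theorem 4.1). This covers all the methods of [1] and [13], run for a fixed number of iterations.

The difficulty is cancellation. Some entries of $X$ may be far smaller than the terms that form them. A fast method returns rounding noise in these positions, and the noise does not satisfy the equations. We measure errors against an *envelope* of $X$, which bounds the inverses of all nearby matrices and has no such small entries. We show that a masked Newton–Schulz iteration is always accurate relative to the envelope. We then perturb the right-hand sides slightly, so that every entry of the output is comparable to its envelope.

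Several ingredients have precedents. Computing the off-diagonal block by a solve is Method 1B of Du Croz and Higham [10]; see [14] for a recent study. Skeel [11] obtained componentwise stability from iterative refinement under conditioning assumptions, and [13] combines masks with residual correction. Random perturbations are known to improve componentwise conditioning [15], and perturbation is an established route to backward error guarantees [16, 17]. Our selection step uses pessimistic estimators [20], with a fractional moment as in [22]. Lower bounds derived from stability requirements go back to Miller [18], and we treat rounding errors as independent variables as in [19].

## 2 Preliminaries

Absolute values and inequalities between matrices are entrywise, and $\odot$ is the entrywise product. Logarithms are in base two. After padding with an identity block, we assume that $n\ge2$ is a power of two. We write $N=|L|$, so that $|A|=I+N$.

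### 2.1 Floating point model

We use the standard model, without overflow or underflow. Each arithmetic operation or square root returns the exact result times $1+\theta$, where $|\theta|\le u=2^{-t}$. Comparisons, absolute values, masks and scalings by powers of two are exact. Inputs are floating point numbers.

Put $\gamma=4nu$. If $(n+1)u\le1/2$, a product of at most $n+1$ rounding factors lies in $[1-\gamma,1+\gamma]$. Conventional matrix multiplication, with any order of summation, therefore satisfies [9, Ch. 3]
$$\big|\mathrm{fl}(C+PQ)-(C+PQ)\big|\le\gamma\,(|C|+|P||Q|).\tag{2}$$

### 2.2 Numerical stability

**Definition 2.1.** An approximate inverse $Z$ of $A$ has *componentwise backward error* at most $\epsilon$ if
$$|I-AZ|\le\epsilon\,|A||Z|.$$

By the Oettli–Prager theorem [9, Ch. 7], this holds exactly when each column $z_j$ solves $(A+\Delta_j)z_j=e_j$ for some $|\Delta_j|\le\epsilon|A|$. The perturbations thus preserve the zero pattern and the scaling of $A$. The value $\epsilon=1$ is trivial, since $Z=I$ attains it.

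Definition 2.1 also controls the normwise forward error considered in [1]. Since $Z-X=-X(I-AZ)$,
$$\|Z-X\|_2\le\epsilon\|X\|_2\|A\|_F\|Z\|_F\le\epsilon\,n\,\kappa_2(A)\|Z\|_2 .$$
The relative forward error is therefore at most $2\epsilon n\kappa_2(A)$ whenever this number is at most one.

### 2.3 Triangular matrices and their envelope

Fix $\sigma\in(0,1]$.

**Definition 2.2.** For a nonnegative lower triangular matrix $P$, let
$$\mathcal F(P)=\sum_{k=0}^{n-1}(\sigma PN)^kP=(I-\sigma PN)^{-1}P=P(I-\sigma NP)^{-1}.$$
The *envelope* of the inverse is $W=\mathcal F(|X|)$.

The Neumann series shows that $|(A+\Delta)^{-1}|\le W$ whenever $|\Delta|\le\sigma N$. In particular $|X|\le W$. The definition also gives
$$(I-\sigma PN)^{-1}=I+\sigma\mathcal F(P)N,\qquad(I-\sigma NP)^{-1}=I+\sigma N\mathcal F(P).\tag{3}$$

The entrywise ratio of $|X||A||X|$ to $|X|$ measures the componentwise conditioning of inversion, and it may be infinite. For the envelope, the same ratio is always bounded.

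**Proposition 2.1.** For every nonnegative lower triangular $P$, the matrix $F=\mathcal F(P)$ satisfies
$$F+\sigma FNF\le nF.\tag{4}$$
Moreover,
$$W|A|W\le\chi W,\qquad\chi:=3n/\sigma.\tag{5}$$

*Proof.* Since $(PN)^n=0$, multiplying the two series gives $\sigma FNF=\sum_{k=1}^{n-1}k(\sigma PN)^kP\le(n-1)F$. This is (4).

From $X=I-XL$ we get $|X|\le I+|X|N$. By (3), $W=(I+\sigma WN)|X|$. Hence
$$W\le(I+\sigma WN)(I+|X|N)=I+\sigma WN+WN\le I+2WN.$$
It follows that $W|A|W=W^2+WNW\le W+3WNW$. By (4), this is at most $(1+3(n-1)/\sigma)W\le\chi W$. ∎

## 3 Analysis of methods

Algorithms 1–3 describe the method. Let $M_b$ be the mask that selects the lower left $b\times b$ quarter of each of the $n/(2b)$ consecutive diagonal blocks of size $2b$.

**Algorithm 1: MNS$(A,s)$**

1. $Y\gets I$.
2. For $b=1,2,4,\dots,n/2$, repeat $s$ times:
   - $S\gets-M_b\odot(AY)$;
   - $Y\gets Y+YS$, overwriting only the positions selected by $M_b$.
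3. Return $Y$.

**Algorithm 2: SEL$(c_1,\dots,c_n)$**, for vectors $c_k\in\mathbb R^n$

1. Let $\mu_i=\max_k|(c_k)_i|$. Assign each row $i$ with $\mu_i>0$ to one index $k$ attaining the maximum.
2. Put $c_1,\dots,c_n$, from left to right, at the leaves of a complete binary tree. For a node $\nu$, let $\mathcal I_\nu$ be the set of rows assigned to leaves below it. Define $\Phi_\nu(v)=\sum_{i\in\mathcal I_\nu}\sqrt{\mu_i/|v_i|}$, which is $+\infty$ if a denominator vanishes.
3. Process the tree level by level. At a node $\nu$ whose left and right children hold $a$ and $b$:
   - let $J$ be the least power of two with $J\ge\max(1,4|\mathcal I_\nu|)$;
   - form $v_\tau=\mathrm{fl}(a+\tau b)$ for $\tau=-1+(2p-1)/J$, $p=1,\dots,J$;
   - store the $v_\tau$ with the smallest computed value of $\Phi_\nu$.
4. Return the vector at the root.

**Algorithm 3: BSI$(A,\sigma,s)$**

1. $Y\gets\mathrm{MNS}(A,s)$.
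2. $B\gets\sigma N|Y|$ and $\widehat G\gets I+B$.
3. Repeat $\log n-1$ times: $B\gets B\cdot B$, then $\widehat G\gets\widehat G+\widehat GB$, keeping the unit diagonal.
4. For all $j$ in parallel: $Z_{:,j}\gets\mathrm{SEL}(Y_{:,j}\widehat G_{jj},\ \dots,\ Y_{:,n}\widehat G_{nj},\ 0,\dots,0)$.
5. Return $Z$.

Throughout this section, $\sigma\le1$ is a power of two and the parameters satisfy
$$\omega:=28\gamma\chi=\frac{336\,n^2u}{\sigma}\le\frac1{n^2},\qquad\omega^s\le u.\tag{6}$$
These conditions do not involve $A$. They imply $84n\gamma\le\sigma$ and $2n\gamma\le1/100$.

### 3.1 Masked Newton–Schulz (MNS)

With $s=1$, Algorithm 1 is MBH. Further passes refine the new off-diagonal blocks before the next level starts.

**Lemma 3.1.** The output of MNS satisfies
$$|I-AY|\le11\gamma\,|A|W,\qquad|Y-X|\le11\gamma\chi\,W.$$

*Proof.* The second bound follows from the first, using $Y-X=-X(I-AY)$, $|X|\le W$ and (5). Since $11\gamma\chi\le1$, it implies $|Y|\le2W$.

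All matrices here are lower triangular, so (5) also holds for their restrictions to any contiguous diagonal block. We prove the first bound for the blocks of the algorithm by induction on their size. Blocks of size one are exact.

For the induction step, restrict all matrices to one block and split it in half. Let $Y_1,Y_2$ be the computed inverses of $A_{11},A_{22}$. Let $U_k$ be the lower left block after $k$ passes, so $U_0=0$. Put
$$R_k=-A_{21}Y_1-A_{22}U_k,\qquad H=(|A|W)_{21}=|A_{21}|W_{11}+|A_{22}|W_{21}.$$
By (5), $W_{22}H\le(W|A|W)_{21}\le\chi W_{21}$. Therefore
$$|A_{22}|W_{22}H\le\chi H.\tag{7}$$

We have $|R_0|\le\rho_0H$ with $\rho_0=2$. Suppose that $|R_k|\le\rho_kH$. The residual of the whole current block is then at most $(11\gamma+\rho_k)|A|W$. Multiplying by $|X|$ and using (5) gives $|U_k-X_{21}|\le(11\gamma+\rho_k)\chi W_{21}$, so $|U_k|\le(2+\rho_k\chi)W_{21}$. Consequently
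$$H_k:=|A_{21}||Y_1|+|A_{22}||U_k|\le(2+\rho_k\chi)H.$$

By (2), the next pass computes
$$S_k=R_k+E_k,\qquad U_{k+1}=U_k+Y_2S_k+E_k',$$
with $|E_k|\le\gamma H_k$ and $|E_k'|\le\gamma(|U_k|+|Y_2||S_k|)$. Since $\gamma\chi\le1$, we have $|S_k|\le2(\rho_k+\gamma)H$. The new residual is
$$R_{k+1}=(I-A_{22}Y_2)S_k-E_k-A_{22}E_k'.$$
The induction hypothesis for $Y_2$ and (7) give
$$\begin{aligned}
|R_{k+1}|&\le13\gamma\,|A_{22}|W_{22}|S_k|+2\gamma H_k\\
&\le\big(26\gamma\chi(\rho_k+\gamma)+4\gamma+2\gamma\chi\rho_k\big)H\\
&\le(\omega\rho_k+5\gamma)H.
\end{aligned}$$
As $\omega\le1/2$, we may take $\rho_s=2\omega^s+10\gamma$. This is at most $11\gamma$ by (6). The diagonal blocks are unchanged, so the induction is complete. ∎

**Complexity (MNS):** $2s\log n$ matrix products of size $n\times n$.

### 3.2 The envelope via repeated squaring

We cannot form $W$, since $X$ is unknown. We use instead
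$$V=\mathcal F(|Y|)=|Y|G,\qquad G=(I-\sigma N|Y|)^{-1}=I+\sigma NV.\tag{8}$$
Some entries of $Y$ may have no correct digits. Nevertheless, $V$ dominates the true envelope up to a factor of two. Steps 2–3 of BSI compute $G$ by MCH. That method is unstable in general [1], but here it involves no subtractions.

**Lemma 3.2.** We have $W\le2V$ and $\frac23G\le\widehat G\le2G$.

*Proof.* Definition 2.2 gives
$$(I-\sigma|Y|N)(W-V)(I-\sigma N|X|)=|X|-|Y|.$$
Let $\eta=11\gamma\chi$, so that $\eta n^2\le1/2$ by (6). Using (3), Lemma 3.1 and (4),
$$W-V=(I+\sigma VN)(|X|-|Y|)(I+\sigma NW)\le\eta n\,(I+\sigma VN)W.$$
Thus $W\le V+QW$, where $Q=\eta n(I+\sigma VN)\ge0$. The matrix $Q$ is triangular with diagonal entries $\eta n<1$, so $Q^k\to0$. By (4), $QV\le\eta n^2V\le V/2$. Iterating gives $W\le\sum_{k\ge0}Q^kV\le2V$.

For the second claim, (2) shows that every product of nonnegative matrices is computed with entrywise relative error at most $\gamma$. After $k$ squarings, each entry of $B$ is therefore within a factor $(1\pm\gamma)^{2^{k+1}-1}$ of its exact value. Each entry of $\widehat G$ is then within a factor $(1\pm\gamma)^{2^{k+2}}$. In exact arithmetic the final matrix is $\sum_{k<n}(\sigma N|Y|)^k=G$. Hence $(1-\gamma)^{2n}G\le\widehat G\le(1+\gamma)^{2n}G$, and the claim follows from $2n\gamma\le1/100$. ∎

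**Complexity (envelope):** $2\log n-1$ matrix products of size $n\times n$.

### 3.3 A linear combination without cancellation (SEL)

We next need a combination of $n$ given vectors in which no coordinate suffers severe cancellation. Controlling the worst coordinate at each merge would lose a polynomial factor per level of the tree. The potential $\Phi_\nu$ loses only a constant factor.

**Lemma 3.3.** There are numbers $\xi_1=1$ and $\xi_2,\dots,\xi_n\in[-1,1]$ such that the output $z$ of SEL satisfies
$$z_i=\sum_k\xi_k(c_k)_i\,\pi_{ik},\qquad|z_i|\ge n^{-5}\mu_i\qquad(1\le i\le n),$$
where each $\pi_{ik}$ is a product of at most $2\log n$ rounding factors.

*Proof.* Let $\xi_k$ be the product of the chosen values $\tau$ at the nodes that have leaf $k$ in their right subtree. Each merge rounds twice, which gives the first statement.

For the second, let $\phi_\nu$ be the exact value of $\Phi_\nu$ on the vector stored at $\nu$. At a leaf, $\phi_\nu=|\mathcal I_\nu|$. We show that a node with children $\nu',\nu''$ satisfies
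$$\phi_\nu\le2\sqrt2\,(\phi_{\nu'}+\phi_{\nu''}).\tag{9}$$

For $i\in\mathcal I_\nu$, put $f_i(x)=|a_i+xb_i|^{-1/2}$. Then
$$\tfrac12\int_{-1}^1f_i(x)\,dx\le2\max(|a_i|,|b_i|)^{-1/2}.\tag{10}$$
Indeed, if $|b_i|\ge|a_i|$, the integral is largest when the singularity is at $0$. If $|a_i|>|b_i|$, use $|a_i+xb_i|\ge|a_i|(1-|x|)$.

Call a candidate $\tau$ *good* if $|a_i+\tau b_i|\ge|b_i|/J$ for all $i\in\mathcal I_\nu$. The candidates are $2/J$ apart, so each row excludes at most one. At least $3J/4$ candidates are therefore good.

For a good $\tau$, the function $f_i$ has no singularity in $(\tau-1/J,\tau+1/J)$ and is convex there. Thus $f_i(\tau)$ is at most the mean of $f_i$ on this interval. These intervals are disjoint and lie in $[-1,1]$, so (10) gives
$$\sum_{\tau\text{ good}}\Phi_\nu(a+\tau b)\le2J\sum_{i\in\mathcal I_\nu}\sqrt{\frac{\mu_i}{\max(|a_i|,|b_i|)}}\le2J(\phi_{\nu'}+\phi_{\nu''}).$$
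Some good $\tau$ therefore has $\Phi_\nu(a+\tau b)\le\frac83(\phi_{\nu'}+\phi_{\nu''})$.

It remains to account for rounding. Since $J\le4n$, a good $\tau$ satisfies, for $i\in\mathcal I_\nu$,
$$|(v_\tau)_i|\ge(1-u)(1-Ju)|a_i+\tau b_i|\ge(1-2\gamma)|a_i+\tau b_i|.$$
Finite potentials are evaluated with relative error at most $\gamma$. Rounding thus costs a factor of at most $\frac{1+\gamma}{1-\gamma}(1-2\gamma)^{-1/2}<1.04$. Since $1.04\cdot\frac83<2\sqrt2$, inequality (9) follows.

The leaf potentials sum to at most $n$, so the root has potential at most $n(2\sqrt2)^{\log n}=n^{5/2}$. Each term $\sqrt{\mu_i/|z_i|}$ obeys the same bound. Rows with $\mu_i=0$ need no argument. ∎

**Complexity (SEL):** A node costs $O(n(1+|\mathcal I_\nu|))$ operations and has depth $O(\log n)$. The total is $O(n^2\log n)$ operations and depth $O(\log^2n)$.

### 3.4 A backward stable inverse (BSI)

**Theorem 3.1.** Assume (6). For every unit lower triangular $A$, the output of BSI satisfies
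$$|I-AZ|\le6n^6\sigma\,|A||Z|.$$

*Proof.* Apply Lemma 3.3 to each column. Forming the inputs of SEL adds one rounding, and $2\log n+1\le n+1$. Hence there is a matrix $\Xi$ with unit diagonal and entries in $[-1,1]$ such that
$$Z=Y(\widehat G\odot\Xi)+E,\qquad|E|\le\gamma|Y|\widehat G\le2\gamma V.$$
The largest of $n$ nonnegative terms is at least their mean. Lemmas 3.2 and 3.3 therefore give
$$|Z|\ge(1-u)\,n^{-6}\,|Y|\widehat G\ge\frac{V}{2n^6}.\tag{11}$$

Write $\widehat G\odot\Xi=I+P$, with $P$ strictly lower triangular. By Lemma 3.2 and (8),
$$|I+P|\le2G,\qquad|P|\le2\sigma NV\le2\sigma|A|V.$$
The residual $R=I-AY$ satisfies $|R|\le22\gamma|A|V$ by Lemmas 3.1 and 3.2. Also $VG=V+\sigma VNV\le nV$ by (4). From the identity
$$I-AZ=R(I+P)-P-AE$$
we obtain
$$|I-AZ|\le(44n\gamma+2\sigma+2\gamma)\,|A|V\le3\sigma|A|V,$$
where the last step uses $84n\gamma\le\sigma$. Combining this with (11) proves the theorem. ∎

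**Complexity (BSI):** Fewer than $(2s+2)\log n$ matrix products of size $n\times n$, and $O(n^3\log n)$ further operations. The total depth in scalar operations is $O(s\log^2n)$.

**Corollary 3.1.** Fix $\epsilon\in(0,1)$. BSI inverts every unit lower triangular matrix with componentwise backward error at most $\epsilon$ in either of the following settings.

1. With $t=\lceil\log(1/\epsilon)\rceil+10\log n+12$ bits, it uses fewer than $t+4\log n$ matrix products and has depth $O(\log n\cdot\log(n/\epsilon))$. The error is at most $2^{12}n^{10}u$.
2. With $t=2\lceil\log(1/\epsilon)\rceil+16\log n+24$ bits, it uses fewer than $6\log n$ matrix products and has depth $O(\log^2n)$.

*Proof.* In the first case take $\sigma=2^9n^4u$ and $s=\lceil t/(2\log n)\rceil$. Then $\omega\le n^{-2}$ and $\omega^s\le2^{-t}$. In the second take $\sigma=2^9n^2\sqrt u$ and $s=2$. Then $\omega\le\sqrt u\le n^{-2}$. In both cases $\sigma$ is a power of two, (6) holds, and $6n^6\sigma\le\epsilon$. ∎

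**Corollary 3.2.** Let $T$ be any nonsingular $n\times n$ triangular matrix, let $b$ be any vector, and let $0<\epsilon\le1/2$. With $\log(1/\epsilon)+O(\log n)$ bits and depth $O(\log n\cdot\log(n/\epsilon))$, one can deterministically compute $\hat x$ such that
$$|b-T\hat x|\le5\epsilon\,(|b|+|T||\hat x|).$$

*Proof.* Reversing the indices if necessary, assume that $T$ is lower triangular. Divide each equation by its diagonal entry, obtaining $T'$ and $b'$ with relative errors at most $u$. Apply Corollary 3.1(1) to $\left(\begin{smallmatrix}1&0\\-b'&T'\end{smallmatrix}\right)$, and let $(z_0,\hat x)$ be the first column of the output.

The first row gives $|z_0-1|\le2\epsilon$. The other rows then give $|b'-T'\hat x|\le4\epsilon(|b'|+|T'||\hat x|)$. Undoing the scaling changes the constant to $4\epsilon(1+u)+u\le5\epsilon$. ∎

In particular, a linear recurrence $x_k=C_kx_{k-1}+b_k$ is a block bidiagonal system. The computed states exactly satisfy a recurrence in which each entry of each $C_k$ and $b_k$ has changed by a relative amount $O(\epsilon)$. The transitions $C_k$ need not be contractive.

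## 4 A lower bound for oblivious methods

BSI takes absolute values and compares numbers, which the methods of [1] do not. We now show that their instruction set cannot achieve the same guarantee any faster than substitution.

**Definition 4.1.** An *oblivious product algorithm* stores numbers
$$g_v=(1+\theta_v)\,q_v(L,g_1,\dots,g_{v-1}),\qquad|\theta_v|\le u,\qquad v=1,\dots,m,$$
where each $q_v$ is a fixed real polynomial of degree at most two. Its outputs are fixed affine functions of $L$ and the $g_v$. Inputs belong to round $0$, and $g_v$ belongs to the round after the latest variable in $q_v$.

This model is generous to the algorithm. Sums, masks, transpositions and multiplications by constants are exact and free. A round may contain any number of matrix products of any size. Inner products are accumulated exactly and rounded once. The coefficients may depend on $n$, $u$ and the target accuracy.

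**Theorem 4.1.** Let $u>0$, $r>0$ and $0\le\epsilon<1$. Suppose that an oblivious product algorithm returns a vector $y$ with
$$|e_1-Ay|\le\epsilon\,|A||y|\tag{12}$$
for all $L$ with entries in $[-r,r]$ and all admissible rounding errors. Then it has at least $n-2$ rounds.

*Proof.* See Appendix A. ∎

Substitution attains the bound: $y_1=1$ and $y_2=-L_{21}$ are free, and each further entry takes one round. The proof shows that, after a normalization, every useful stored value is a constant, a multiple of an input, or a weighted partial sum of substitution.

For $r\le1/n$, the matrix $I+L+L^\top$ is diagonally dominant with unit diagonal. It therefore equals $KK^\top$ for some $K\in\mathbb R^{n\times n}$ with unit rows. Thus Theorem 4.1 applies even if the algorithm only has to handle DeltaNet matrices with $\beta=1$ and condition number arbitrarily close to one.

## 5 Conclusion

Triangular matrices can be inverted deterministically, in polylogarithmic depth and in working precision, with the componentwise backward error of substitution up to a polynomial in $n$. With products, sums and masks alone, no nontrivial bound of this kind is possible in fewer rounds than substitution takes.

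The results are theoretical, and we report no experiments. The factor $n^{10}$ is not optimized, and it gives no useful bound in half precision at current chunk sizes. The envelope can span a range exponential in $n$, so the assumption of no overflow or underflow matters. Finally, BSI uses at least cubic work even for one right-hand side or a banded matrix. Reducing the polynomial factor and the work are natural next questions.

## A Deferred proof of Theorem 4.1

We may assume $u<1$. Write $l_{ij}$ for the entries of $L$. All stored values and outputs are polynomials in $L$ and $\theta$. With $C=(1+\epsilon)/(1-\epsilon)$, inequality (12) implies
$$\frac1{1+\epsilon}\le y_1\le\frac1{1-\epsilon},\qquad|y_i|\le C\sum_{j<i}|l_{ij}||y_j|\quad(i\ge2).\tag{13}$$
Because $\epsilon<1$, it also implies the following.

(∗) If exactly one of the terms $l_{ij}y_j$, $j<i$, is nonzero, then $y_i\ne0$.

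**Step 1: reduction to unrestricted inputs.** Delete all stored values that vanish identically. Give $l_{ij}$ weight $i-j$ and each $\theta_v$ weight zero. For a nonzero polynomial $p$, let $\mathrm{in}(p)$ be its homogeneous component of least weight.

Each $\mathrm{in}(g_v)$ is $1+\theta_v$ times a nonzero polynomial in $L,\theta_1,\dots,\theta_{v-1}$. Hence the $l_{ij}$ and the $\mathrm{in}(g_v)$ are algebraically independent. For a nonzero polynomial $q$, let $\bar q$ be the sum of its terms of least weight, where the variable $g_v$ has the weight of $\mathrm{in}(g_v)$. By independence these terms cannot cancel, so
$$\mathrm{in}\big(q(L,g)\big)=\bar q\big(L,\mathrm{in}(g)\big).$$
Make this replacement in every step and every output. The result is an oblivious product algorithm with no more rounds, whose outputs are the $\mathrm{in}(y_i)$.

Now fix any real $L$ and any admissible $\theta$. Put $D=\mathrm{diag}(1,\lambda,\dots,\lambda^{n-1})$. For small $\lambda>0$, the entries $\lambda^{i-j}l_{ij}$ of $DLD^{-1}$ lie in $[-r,r]$. Therefore $D^{-1}y(DLD^{-1},\theta)$ satisfies (12) for the matrix $I+L$. By (13), this vector stays bounded as $\lambda\to0$.

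It follows that $y_i$ has no component of weight below $i-1$. Passing to the limit, the components of weight $i-1$ satisfy (12) for every real $L$. None of them vanishes identically, by (13) and by (∗) with only $l_{i1}$ nonzero. They are therefore the polynomials $\mathrm{in}(y_i)$. From now on we may assume that (12) holds for all real $L$.

**Step 2: the form of the output.** Fix an admissible $\theta$. By (13), $y_1$ is a bounded polynomial in $L$, hence a nonzero constant $c_1$. We claim that
$$y_i=\sum_{j<i}c_{ij}\,l_{ij}\,y_j\qquad(i\ge2)\tag{14}$$
for nonzero numbers $c_{ij}$ that do not depend on $L$.

Assume this for all indices below $i$. For $2\le j<i$, the polynomial $y_j$ then involves only rows $2,\dots,j$ of $L$. It equals $c_{j1}c_1l_{j1}$ plus terms free of $l_{j1}$. Thus $y_j$ is irreducible and can replace $l_{j1}$ as a polynomial coordinate.

By (13), $y_i$ grows at most linearly in row $i$ of $L$ and vanishes when that row does. So $y_i=\sum_jl_{ij}p_j$, where the $p_j$ do not involve row $i$ and $|p_j|\le C|y_j|$. For $j\ge2$, the polynomial $p_j$ vanishes wherever the coordinate $y_j$ does, so $y_j$ divides it. For every $j<i$, then, $p_j/y_j$ is a bounded polynomial, hence a constant $c_{ij}$. This constant is nonzero by (∗), which proves (14).

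The numbers $c_1$, $c_{j1}c_1$ and $c_{ij}c_{j1}c_1$ are coefficients of the outputs, so they are polynomials in $\theta$. Hence each $c_{ij}$ is differentiable on the open cube $|\theta_v|<u$.

**Step 3: the form of the stored values.** Suppose that the polynomial vector $y$ does not depend on some $\theta_v$. Substituting $\theta_v=-1$ leaves $y$ unchanged and makes $g_v$ zero, so this step can be deleted. After all such deletions, fix a generic $\theta$ in the open cube. Then $\partial_vy:=\partial y/\partial\theta_v$ is a nonzero polynomial vector in $L$ for every remaining $v$.

The output depends on $\theta_v$ only through $g_v$, and $\partial_vg_v=g_v/(1+\theta_v)$. By the chain rule, $g_v$ divides every component of $\partial_vy$ in $\mathbb R[L]$.

Let $i$ be the first index with $\partial_vy_i\ne0$. If $i=1$, then $g_v$ divides a nonzero constant and is itself constant. Otherwise, differentiating (14) shows that $g_v$ divides
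$$h=\sum_{j<i}(\partial_vc_{ij})\,l_{ij}\,y_j\ne0.$$
This is a linear form in row $i$ of $L$. In any factorization of $h$ into two factors, one is free of that row and divides every coefficient $(\partial_vc_{ij})y_j$. The $y_j$ are pairwise coprime, since $y_1$ is constant and the others are irreducible and not proportional.

If $h$ has two or more nonzero summands, it is therefore irreducible. If it has one, its divisors are scalar multiples of $1$, $l_{ij}$, $y_j$ and $l_{ij}y_j$.

Call $l_{i_ki_{k-1}}\cdots l_{i_2i_1}l_{i_11}$, with $1<i_1<\dots<i_k$, a *path monomial*. By (14), every $l_{ij}y_j$, and every $y_j$ with $j\ge2$, is a linear combination of path monomials. We conclude that every monomial of degree at least two in a stored value is a path monomial.

**Step 4: the degree grows by at most one per round.** Consider a monomial of degree at least two in $g_v$. It is a product of at most two monomials taken from inputs or from values of earlier rounds. A path monomial has degree exactly one in the variables of the first column of $L$, so it is not a product of two path monomials. By Step 3, at most one of the two factors has degree two or more.

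By induction, a value stored in round $k$ has degree at most $k+1$ in $L$. By (14), $y_n$ contains $l_{n,n-1}\cdots l_{32}l_{21}$ with a nonzero coefficient, so it has degree $n-1$. Since $y_n$ is affine in the inputs and stored values, the algorithm has at least $n-2$ rounds. ∎
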